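\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{eg}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}

\title{\bf The Frank-Wolfe Algorithm in Banach Spaces without Uniform Continuity:
Limited Sets and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a weakly compact convex subset $C$ of a Banach space, the Frank-Wolfe algorithm is known to
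minimize every convex function whose derivative is uniformly continuous on $C$. We determine when
this hypothesis can be dropped. With exact line search, the objective values converge to the minimum
for all Lipschitz convex $C^\infty$ objectives and all starting points if and only if $C$ is
\emph{limited}, that is, every weak$^*$ null sequence of functionals tends to zero uniformly on $C$.
In a reflexive or separable space this means that $C$ is norm compact. On a limited set, convergence
holds for every continuous, G\^ateaux differentiable convex objective, also under open loop rules. On
every other set we construct a Lipschitz convex $C^\infty$ objective and a starting point for which
all subproblems have unique solutions, the error stays bounded away from zero, and no weak cluster
point is optimal. Each open loop rule fails in the same way on a closed convex subset of $C$, but it
need not fail on $C$ itself. On the unit ball of a Hilbert space, every open loop rule, stopped if
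the gradient vanishes, minimizes every continuously Fr\'echet differentiable convex function, whereas
exact line search does not if the dimension is infinite.
\end{abstract}

\section{Introduction}

Let $C$ be a nonempty weakly compact convex subset of a real Banach space $X$, and let $f:X\to\R$ be
a differentiable convex function. The Frank-Wolfe algorithm (FWA) \cite{FW} for the problem
\begin{equation}\label{eq:P}
f^*=\min_{x\in C}f(x)
\end{equation}
starts from a point $x_0\in C$ and iterates
\begin{equation}\label{eq:FW}
s_k\in\arg\min_{s\in C}f'(x_k)(s),\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k).
\end{equation}
There are two classical choices of stepsizes. The \emph{line minimization search}, or exact line
search, takes
\begin{equation}\label{eq:LS}
\gamma_k\in\arg\min_{0\le\gamma\le1}f(x_k+\gamma(s_k-x_k)).
\end{equation}
An \emph{open loop rule} \cite{DH} is a sequence $\{\gamma_k\}\subset(0,1]$, fixed in advance, with
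\begin{equation}\label{eq:OL}
\gamma_k\to0,\qquad \sum_{k}\gamma_k=\infty.
\end{equation}
By a \emph{run} we mean any sequence satisfying \eqref{eq:FW}, for any starting point and any choice
of minimizers.

Xu \cite[Section 3]{Xu} proved that $f(x_k)\to f^*$ under both rules if $f'$ is uniformly continuous
on $C$. He noted that continuity of $f'$ is therefore enough in finite dimension, where an example of
Nesterov \cite{Ne} shows that nondifferentiable objectives must be excluded. In infinite dimension
these two facts leave a wide gap, since even a Lipschitz $C^\infty$ function need not have a uniformly
continuous derivative on $C$.

Other work does not close this gap. The analyses in \cite{BLM,KW} impose compactness or additional
continuity of the derivative. Yagishita \cite{Ya} dispenses with H\"older continuity of the gradient
for backtracking rules in the Euclidean setting. Bolte, Combettes and Pauwels \cite{BCP} construct
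smooth problems on which the iterates of FWA do not converge, but in their examples $f(x_k)\to f^*$.
Norm compactness enters a recent $o(1/k)$ estimate of Pokutta \cite{Pok}, where the gradient is
Lipschitz and convergence of the values is not in question.

We show that the answer is governed by a notion from Banach space theory. A bounded set is
\emph{limited} \cite{BD} if every weak$^*$ null sequence in $X^*$ tends to zero uniformly on it. Our
contributions are as follows.
\begin{itemize}
\item If $C$ is limited, then both rules give $f(x_k)\to f^*$ for every continuous, G\^ateaux
differentiable convex $f$ (Theorem \ref{th:pos}).
\item If $C$ is not limited, then the line minimization search fails on $C$ for some Lipschitz convex
$C^\infty$ function and some starting point (Theorem \ref{th:LS}). Nothing else is assumed about $C$
or $X$, and the failure does not depend on how ties are broken. In a reflexive space, Xu's line
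search theorem thus extends to all continuously differentiable convex objectives exactly when $C$ is
norm compact.
\item If $C$ is not limited, then it has a closed convex subset on which every open loop rule fails
for a suitable objective of the same kind and a suitable starting point (Theorem \ref{th:OL}).
\item The passage to a subset cannot be avoided. On a Hilbert ball every open loop rule, stopped if
the gradient vanishes, succeeds for all continuously Fr\'echet differentiable convex objectives
(Theorem \ref{th:ball}).
\end{itemize}

Section \ref{sec:pre} recalls the facts that we use. Section \ref{sec:pos} proves convergence on
limited sets. Section \ref{sec:neg} contains the counterexamples and the resulting characterization.
Section \ref{sec:ball} treats the Hilbert ball, Section \ref{sec:gen} treats composite problems, and
Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

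Throughout, $C$ is a nonempty weakly compact convex subset of a real Banach space $X$, and
$\rightharpoonup$ denotes weak convergence. We use two classes of objectives:
\begin{align*}
\G&=\{f:X\to\R\ \text{convex, continuous and G\^ateaux differentiable}\},\\
\Sm&=\{f:X\to\R\ \text{convex, Lipschitz and $C^\infty$ in the Fr\'echet sense}\}\subset\G.
\end{align*}
A function $f\in\G$ is weakly lower semicontinuous, so \eqref{eq:P} has a solution. Its derivative
$f'(x)\in X^*$ is its only subgradient at $x$.

\begin{definition}
A bounded set $A\subset X$ is \emph{limited} if $\sup_{x\in A}|\phi_n(x)|\to0$ for every weak$^*$
null sequence $\{\phi_n\}\subset X^*$. The space $X$ has the \emph{DP$^*$ property} \cite{BFV} if all
its weakly compact subsets are limited.
\end{definition}

Norm compact sets are limited. Conversely, limited subsets of a reflexive or separable space are
relatively norm compact \cite{BD}. The spaces $\ell^1$ and $\ell^\infty$ have the DP$^*$ property
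\cite{BFV}. The spaces $c_0$, $L^1[0,1]$, $C[0,1]$ and the infinite-dimensional reflexive spaces do
not, since each contains a weakly compact set that is not norm compact.

We need three known lemmas.

\begin{lemma}[\cite{Xu02}]\label{le:rec}
Let $\alpha_k\ge0$ satisfy $\alpha_{k+1}\le(1-\tau_k)\alpha_k+\tau_k\varepsilon_k$ for all large $k$,
where $\tau_k\in[0,1]$, $\sum_k\tau_k=\infty$ and $\varepsilon_k\to0$. Then $\alpha_k\to0$.
\end{lemma}

\begin{lemma}[\cite{Ek}]\label{le:ek}
If $h:X\to\R$ is continuous and bounded below and $\varepsilon>0$, then there is $u_0\in X$ with
$h(u)\ge h(u_0)-\varepsilon\|u-u_0\|$ for all $u\in X$.
\end{lemma}

\begin{lemma}[\cite{Lau,St}]\label{le:exp}
The functionals that have a unique minimizer on $C$ are norm dense in $X^*$.
\end{lemma}

\section{Convergence on Limited Sets}\label{sec:pos}

Hagler and Sullivan \cite{HS} proved that the dual ball of a smooth Banach space is weak$^*$
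sequentially compact. We begin with a version of their theorem for a single convex function.

\begin{lemma}\label{le:seq}
Let $f\in\G$ and $M\in\R$, and let $g_n\in X^*$ satisfy $g_n\le f+M$ on $X$. Then $\{g_n\}$ has a
weak$^*$ convergent subsequence.
\end{lemma}

\begin{proof}
The sequence is pointwise bounded, hence norm bounded. Let $A\subset\N$ be infinite and
$\varepsilon>0$. The function $p(u)=\limsup_{n\in A}g_n(u)$ is Lipschitz, and $f-p\ge-M$. Lemma
\ref{le:ek} gives $u_0$ with
\[
p(u)-p(u_0)\le f(u)-f(u_0)+\varepsilon\|u-u_0\|,\qquad u\in X.
\]
Choose an infinite set $A'\subset A$ along which $g_n(u_0)\to p(u_0)$. Any weak$^*$ cluster point $g$
of $\{g_n\}_{n\in A'}$ satisfies $g\le p$ and $g(u_0)=p(u_0)$. Hence
$g(u-u_0)\le f(u)-f(u_0)+\varepsilon\|u-u_0\|$ for all $u$, and differentiating at $u_0$ gives
$\|g-f'(u_0)\|\le\varepsilon$. These cluster points therefore form a set of diameter at most
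$2\varepsilon$.

Repeat this with $\varepsilon=1,\frac12,\frac13,\dots$ on nested index sets. The diagonal subsequence
is bounded and has only one weak$^*$ cluster point, so it is weak$^*$ convergent.
\end{proof}

For $f\in\G$ and $\tau\in(0,1]$, put
\[
\omega(\tau)=\sup_{x,s\in C}\frac{f(x+\tau(s-x))-f(x)-\tau f'(x)(s-x)}{\tau}\in[0,\infty].
\]

\begin{prop}\label{pr:omega}
Let $C$ be limited and $f\in\G$. If $x_n\in C$ and $x_n\rightharpoonup x$, then $f'(x_n)\to f'(x)$
uniformly on $C$. Consequently, $\omega(\tau)\to0$ as $\tau\to0$.
\end{prop}

\begin{proof}
Put $g_n=f'(x_n)$ and $m_n=g_n(x_n)-f(x_n)$, so that $g_n\le f+m_n$ on $X$.

Suppose that $m_n\to+\infty$ along a subsequence. Along it, $\limsup g_n(u)/m_n\le1$ for every $u$.
Replacing $u$ by its multiples shows that $g_n/m_n$ is weak$^*$ null. But $f\ge f^*$ on $C$, so
$g_n(x_n)/m_n=1+f(x_n)/m_n$ has lower limit at least $1$. This is impossible because $C$ is limited.
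Hence $\sup_n m_n<\infty$.

By Lemma \ref{le:seq}, each subsequence of $\{g_n\}$ has a further subsequence with a weak$^*$ limit
$g$. Along the latter, $g_n\to g$ uniformly on $C$, so $g_n(x_n)\to g(x)$. Passing to the limit in
$f(u)\ge f(x_n)+g_n(u-x_n)$, with the help of weak lower semicontinuity, gives
$f(u)\ge f(x)+g(u-x)$ for all $u$. Thus $g=f'(x)$, which proves the first assertion.

If the second assertion fails, there are $\varepsilon>0$, $\tau_n\to0$ and $x_n,s_n\in C$ for which
the quotient defining $\omega(\tau_n)$ exceeds $\varepsilon$. Put $y_n=x_n+\tau_n(s_n-x_n)$. By
convexity,
\[
(f'(y_n)-f'(x_n))(s_n-x_n)>\varepsilon .
\]
By the Eberlein-\v Smulian theorem we may assume that $x_n\rightharpoonup x$. Then also
$y_n\rightharpoonup x$, and the first assertion makes the left side tend to zero, a contradiction.
\end{proof}

\begin{theorem}\label{th:pos}
Let $C$ be limited and $f\in\G$. Then every run of FWA, with the line minimization search or with an
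open loop rule, satisfies $f(x_k)\to f^*$.
\end{theorem}

\begin{proof}
We use the recursion of \cite{Xu}. Let $x^*$ solve \eqref{eq:P} and put $\theta_k=f(x_k)-f^*$. Then
\begin{equation}\label{eq:gap}
f'(x_k)(s_k-x_k)\le f'(x_k)(x^*-x_k)\le-\theta_k .
\end{equation}
Take $\tau_k=\gamma_k$ for an open loop rule and $\tau_k=1/(k+1)$ for the line search. In both cases
$f(x_{k+1})\le f(x_k+\tau_k(s_k-x_k))$, so
\begin{equation}\label{eq:rec}
\theta_{k+1}\le(1-\tau_k)\theta_k+\tau_k\omega(\tau_k).
\end{equation}
Proposition \ref{pr:omega} and Lemma \ref{le:rec} give $\theta_k\to0$.
\end{proof}

\section{Nonconvergence on Sets That Are Not Limited}\label{sec:neg}

\subsection{Smooth Convex Interpolation}

In both counterexamples we first prescribe the iterates and the derivatives, and then fit an objective
to them. Building convex functions as suprema over weak$^*$ null sequences is a known device; see
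\cite{BF,BFV}.

\begin{lemma}\label{le:int}
Let $\{x_k\}_{k\ge0}\subset X$ be bounded, let $\{a_k\}_{k\ge0}\subset X^*$ be weak$^*$ null, and let
$z\in X$ and $\psi\in X^*$. Assume that for every $k$:
\begin{enumerate}
\item[{\rm(I1)}] $a_k(x_k)\ge1$ and $a_k(z)\le\frac14$;
\item[{\rm(I2)}] $a_k(x_j)\le a_j(x_j)$ for all $j<k$;
\item[{\rm(I3)}] $d_k:=\inf_{j>k}\,[a_j(x_j)-a_k(x_j)]>0$.
\end{enumerate}
Then there is $f\in\Sm$ such that:
\begin{enumerate}
\item[{\rm(i)}] $\min_Xf=f(z)=\frac12$, and $f(x)>\frac12$ whenever $\psi(x)\ne\psi(z)$;
\item[{\rm(ii)}] $f(x_k)>1$ and $f'(x_k)=a_k$ for all $k$;
\item[{\rm(iii)}] for $k\ge1$, the restriction of $f$ to the line through $x_{k-1}$ and $x_k$ is
strictly convex near $x_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the convolution of $|\cdot|$ with an even $C^\infty$ probability density supported in
$[-1,1]$. For $\eta>0$ put
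\[
m_\eta(a,b)=\frac{a+b}2+\frac\eta2\,\rho\Big(\frac{a-b}\eta\Big).
\]
This function is convex and $C^\infty$, and its two partial derivatives are nonnegative with sum $1$.
It lies between $\max\{a,b\}$ and $\max\{a,b\}+\eta/2$, and it equals $\max\{a,b\}$ if
$|a-b|\ge\eta$. Considering the cases $b\le a-\eta$ and $b>a-\eta$, we get
\begin{equation}\label{eq:smax}
m_\eta(a,b)\le\max\{a,b+2\eta\}.
\end{equation}
Put $\vartheta(u)=\sqrt{1+u^2}-1$. This function is $1$-Lipschitz and strictly convex, and
$\vartheta(0)=\vartheta'(0)=0$.

Choose $\eta_k>0$ with $\eta_0\le\frac1{20}$, $\eta_{k+1}\le\eta_k/2$ and $5\eta_k\le d_k$. Conditions
(I2) and (I3) imply $x_k\ne x_{k-1}$. So there are $\psi_k\in X^*$ with $\|\psi_k\|\le1$, with
$|\psi_k(x-x_k)|\le\frac12$ on $E=\{z,x_0,x_1,\dots\}$, and with $\psi_k(x_k-x_{k-1})\ne0$ for
$k\ge1$. Define
\begin{gather*}
p_k(x)=a_k(x)+\eta_k\big(2+\vartheta(\psi_k(x-x_k))\big),\\
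F_0(x)=\tfrac12+\varepsilon\,\vartheta(\psi(x-z)),\qquad F_{k+1}=m_{\eta_k}(F_k,p_k),
\end{gather*}
where $\varepsilon>0$ is so small that $F_0\le\frac34$ on $E$. All the $p_k$ and $F_k$ are convex and
$C^\infty$ with a common Lipschitz constant. Moreover $F_{k+1}\ge F_k\ge\frac12$, and
$p_k\le a_k+\frac52\eta_k$ on $E$.

Since $p_k\to0$ pointwise, each point has a neighborhood on which $p_k\le\frac14\le F_k-\eta_k$ for
all large $k$. The sequence $\{F_k\}$ is eventually constant there. Hence $f=\lim_kF_k$ belongs to
$\Sm$. We have $f\ge F_0$. Also $p_k(z)\le\frac38<\frac12-\eta_k$ for all $k$, so $f(z)=\frac12$.
This proves (i).

Fix $j$. By \eqref{eq:smax}, (I1) and (I3),
\[
F_j(x_j)\le\max\Big\{\tfrac34,\ \max_{k<j}\big[a_k(x_j)+\tfrac92\eta_k\big]\Big\}
<a_j(x_j)=p_j(x_j)-2\eta_j .
\]
So $F_{j+1}=p_j$ near $x_j$. For $k>j$, condition (I2) gives
\[
p_k(x_j)+\eta_k\le a_j(x_j)+\tfrac72\eta_k\le p_j(x_j)-\tfrac14\eta_j .
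\]
By the common Lipschitz bound, $p_k+\eta_k\le p_j$ on a neighborhood of $x_j$ that does not depend on
$k>j$. Therefore $f=p_j$ near $x_j$, and (ii) and (iii) follow.
\end{proof}

\subsection{Stepsizes by Line Minimization Search}

We shall make FWA travel along segments on which $f$ is almost constant, as coordinate search does in
Powell's example \cite{Pow}. The difficulty is that $C$ is arbitrary, so that we cannot compute the
solutions of the linear subproblems. The next lemma provides enough control over them.

\begin{lemma}\label{le:sys}
Suppose that $C$ is not limited. Then there are $c\in(0,\frac1{20}]$ and a weak$^*$ null sequence
$\{g_k\}_{k\ge0}\subset X^*$ such that each $g_k$ has a unique minimizer $s_k$ on $C$ and, whenever
the indices are nonnegative,
\begin{gather}
|g_k(s_{k-2})-2c|\le\tfrac c{20},\qquad |g_k(s_{k-1})-c|\le\tfrac c{20},\label{eq:S1}\\
g_k(s_k)\le-1,\qquad g_k(s_{k+1})\le\tfrac1{20},\qquad g_k(s_{k+2})\le\tfrac1{20},\label{eq:S2}\\
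|g_k(s_j)|\le\tfrac c{20}\quad\text{if }|j-k|\ge3.\label{eq:S3}
\end{gather}
\end{lemma}

\begin{eg}
If $C$ is the unit ball of $\ell^2$, one may take $c=\frac1{100}$, $g_k=2ce_k+ce_{k+1}-e_{k+2}$ and
$s_k=-g_k/\|g_k\|$. In general the three coordinates must be replaced by three blocks of functionals.
\end{eg}

\begin{proof}[Proof of Lemma \ref{le:sys}]
After passing to a subsequence and rescaling, we have a weak$^*$ null sequence $\{\phi_n\}_{n\ge1}$
with $\max_C|\phi_n|=1$ for all $n$.

\medskip\noindent\emph{Step 1: Iterated limits.}
Fix a free ultrafilter $\U$ on $\N$. For a bounded function $A$ of $n=(n_1,\dots,n_m)\in\N^m$, write
\[
\Lim A=\lim_{n_1\to\U}\cdots\lim_{n_m\to\U}A(n).
\]
This operation is linear and monotone, and it is unaffected by variables on which $A$ does not
depend. It has two further properties.
\begin{enumerate}
\item[(U1)] If $s:\N^m\to C$ does not depend on $n_i$, then $\Lim\phi_{n_i}(s(n))=0$.
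\item[(U2)] Given $\delta>0$ and finitely many bounded functions, each of finitely many variables,
there is an infinite set $L\subset\N$ such that each function is within $\delta$ of its $\Lim$ at all
strictly increasing tuples from $L$.
\end{enumerate}
For (U1), note that the limits of $s(n)$ in $n_m,\dots,n_{i+1}$ exist weakly, since $C$ is weakly
compact. They give a point $y(n_1,\dots,n_{i-1})$, and $\phi_{n_i}(y(n_1,\dots,n_{i-1}))\to0$ as
$n_i\to\infty$.

For (U2), let $A$ be one of the functions, with $m$ variables, and let $A_l(n_1,\dots,n_l)$ be the
result of taking limits in its last $m-l$ variables. Choose the elements of $L$ in increasing order.
Require of each new element $n'$ that
$|A_{l+1}(n_1,\dots,n_l,n')-A_l(n_1,\dots,n_l)|<\delta/m$ for each $A$, each $0\le l<m$, and all
$n_1<\dots<n_l$ chosen before. These are finitely many conditions, and each holds on a member of
$\U$. Summing over $l$ gives (U2).

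For $t\in\R^m$, $m\ge1$, define
\[
N(t)=\Lim\,\max_{x\in C}\sum_{i=1}^mt_i\phi_{n_i}(x).
\]
This is a one-sided analogue of a spreading model \cite{BS}. The function $N$ is finite and sublinear
on each $\R^m$. It is unchanged when zero coordinates are inserted, and $\max\{N(1),N(-1)\}=1$.

\medskip\noindent\emph{Step 2: Three blocks.}
Let $t,u,v\in\R^m$ with $t\neq0$; they will be chosen in Step 3. For $\varepsilon>0$ put
$T=(-\varepsilon u,-\varepsilon v,t)\in\R^{3m}$. Let $J$ be the support of $T$ and $i_0=\min J$. By
Lemma \ref{le:exp}, for each $n\in\N^{3m}$ we can choose $G(n)\in X^*$, depending only on
$(n_i)_{i\in J}$, such that
\begin{equation}\label{eq:G}
\Big\|G(n)+\sum_iT_i\phi_{n_i}\Big\|\le\frac1{n_{i_0}}
\end{equation}
and $G(n)$ has a unique minimizer $s(n)$ on $C$. Define $b\in[-1,1]^{3m}$ by
$b_i=\Lim\phi_{n_i}(s(n))$, and split it into blocks as
$b=(p_\varepsilon,q_\varepsilon,r_\varepsilon)$. By (U1), $b$ vanishes outside $J$. Since
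$s(n)\in C$, and since by \eqref{eq:G} it maximizes $\sum_iT_i\phi_{n_i}$ up to an error
$O(1/n_{i_0})$, we have
\begin{equation}\label{eq:subg}
T'\cdot b\le N(T')\quad\text{for all }T'\in\R^{3m},\qquad T\cdot b=N(T).
\end{equation}

Split an infinite set $L\subset\N$ into consecutive blocks $B_0,B_1,\dots$ of $m$ elements, and put
\[
G_k=G(B_k,B_{k+1},B_{k+2}),\qquad s_k=s(B_k,B_{k+1},B_{k+2}).
\]
The sequence $\{G_k\}$ is weak$^*$ null by \eqref{eq:G}. The number $G_k(s_j)$ is the value, at the
increasing tuple formed by the blocks involved, of one of seven bounded functions. These correspond
to $j-k\le-3$, to $j-k=-2,\dots,2$, and to $j-k\ge3$. Denote their iterated limits by $M(j-k)$. To
compute them, replace $G$ by $-\sum_iT_i\phi_{n_i}$. An index of $G_k$ that also occurs in $s_j$
contributes the corresponding entry of $b$, and any other index contributes $0$ by (U1). Thus
$M(d)=0$ for $|d|\ge3$, and
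\begin{equation}\label{eq:M}
\begin{gathered}
M(-2)=\varepsilon\,u\cdot r_\varepsilon,\qquad
M(-1)=\varepsilon\,(u\cdot q_\varepsilon+v\cdot r_\varepsilon),\qquad M(0)=-N(T),\\
M(1)=\varepsilon\,v\cdot p_\varepsilon-t\cdot q_\varepsilon,\qquad M(2)=-t\cdot p_\varepsilon .
\end{gathered}
\end{equation}
By (U2), we can choose $L$ so that $G_k(s_j)$ is as close to $M(j-k)$ as we wish, uniformly in $j$
and $k$.

\medskip\noindent\emph{Step 3: Choice of $t,u,v$.}
Let $(p,q,r)$ be the limit of $(p_\varepsilon,q_\varepsilon,r_\varepsilon)$ along some sequence
$\varepsilon\to0$. Its entries lie in $[-1,1]$. The vector $p$ is supported in the support of $u$,
and $q$ in that of $v$. By \eqref{eq:subg} and the continuity of $N$,
\begin{equation}\label{eq:subg0}
T'\cdot(p,q,r)\le N(T')\quad\text{for all }T'\in\R^{3m},\qquad t\cdot r=N(t).
\end{equation}
We claim that $m,t,u,v$ can be chosen so that $N(t)>0$ and
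\begin{equation}\label{eq:goal}
u\cdot r=2,\quad v\cdot r=1,\quad |u\cdot q|\le\tfrac1{50},\quad
\max\{|t\cdot p|,|t\cdot q|\}\le\tfrac1{100}N(t).
\end{equation}
Let $N^*=\sup\{N(t):m\ge1,\ t\in[-1,1]^m\}\in[1,\infty]$.

Suppose first that $N^*<\infty$. As in James's distortion argument for $c_0$ \cite{Ja}, we take an
almost extremal vector, namely $t\in[-1,1]^m$ with $N^*\le\frac{101}{100}N(t)$. Put $u=2t/N(t)$ and
$v=t/N(t)$. Applying \eqref{eq:subg0} to $T'=(\pm t,\pm t,t)$ gives
\[
|t\cdot p|+|t\cdot q|\le N^*-N(t)\le\tfrac1{100}N(t),
\]
and \eqref{eq:goal} follows.

Suppose now that $N^*=\infty$. A finite convex function on $\R^m$ is differentiable on a dense set,
so there is $t\in[-1,1]^m$ at which $N$ is differentiable and $N(t)>100$. By \eqref{eq:subg0} with
$T'=(0,0,t')$, the vector $r$ is a subgradient of $N$ at $t$. Hence $r=\nabla N(t)$, whatever $u$ and
$v$ are. Since $t\cdot r>100$, this vector has two nonzero entries $r_i$ and $r_{i'}$ with $i\ne i'$.
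Put $u=2e_i/r_i$ and $v=e_{i'}/r_{i'}$. Then $p$ is supported in $\{i\}$ and $q$ in $\{i'\}$. So
$u\cdot q=0$ and $|t\cdot p|,|t\cdot q|\le1$, which proves \eqref{eq:goal}.

\medskip\noindent\emph{Step 4: Normalization.}
Put $\lambda=2/N(t)$ and $c=\lambda\varepsilon$, and let $\varepsilon\to0$ along the sequence in
Step 3. By \eqref{eq:M} and \eqref{eq:goal}, $\lambda M(-2)/c\to2$ and $\lambda M(0)\to-2$. The ratio
$\lambda M(-1)/c$ has a limit within $\frac1{50}$ of $1$. The numbers $\lambda M(1)$ and
$\lambda M(2)$ have limits of modulus at most $\frac1{50}$.

Fix $\varepsilon$ so small that $c\le\frac1{20}$ and the numbers $\lambda M(j-k)$, in place of
$g_k(s_j)$, satisfy \eqref{eq:S1}--\eqref{eq:S3} strictly. Then choose $L$ by (U2) and put
$g_k=\lambda G_k$.
\end{proof}

\begin{theorem}\label{th:LS}
Suppose that $C$ is not limited. Then there are $f\in\Sm$ and a starting point in $C$ for which FWA
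with the line minimization search has the following properties.
\begin{enumerate}
\item[{\rm(i)}] Every linear subproblem and every line search has a unique solution.
\item[{\rm(ii)}] $f(x_k)-f^*>\frac12$ for all $k$.
\item[{\rm(iii)}] No weak cluster point of $\{x_k\}$ solves \eqref{eq:P}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $c$, $g_k$ and $s_k$ from Lemma \ref{le:sys}. Put $x_1=s_0$, and for $k\ge1$ put
\[
\gamma_k=\frac{g_{k+2}(s_{k+1})-g_{k+2}(x_k)}{g_{k+2}(s_k)-g_{k+2}(x_k)},\qquad
x_{k+1}=x_k+\gamma_k(s_k-x_k).
\]
Assume inductively that $x_k\in\conv\{s_0,\dots,s_{k-1}\}$. Then $|g_{k+2}(x_k)|\le c/20$ by
\eqref{eq:S3}. By \eqref{eq:S1}, the numerator of $\gamma_k$ lies in $[0.9c,1.1c]$ and the
denominator in $[1.9c,2.1c]$. Hence $0.4\le\gamma_k\le0.6$, and the induction continues.

The stepsize was chosen so that $g_{k+2}(x_{k+1})=g_{k+2}(s_{k+1})$. Since $x_k$ lies between
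$x_{k-1}$ and $s_{k-1}$, it follows that
\begin{equation}\label{eq:flat}
g_k(x_{k-1})=g_k(x_k)=g_k(s_{k-1})\in[0.95c,1.05c],\qquad k\ge3.
\end{equation}
Fix $k\ge3$. We claim that
\begin{equation}\label{eq:low}
g_k(x_j)\le c/20\qquad\text{for all }j\notin\{k-1,k\}.
\end{equation}
For $j\le k-2$ this follows from \eqref{eq:S3}. By \eqref{eq:S2} and \eqref{eq:flat},
\begin{align*}
g_k(x_{k+1})&\le0.6\cdot1.05c-0.4<-0.36,\\
g_k(x_{k+2})&\le-0.4\cdot0.36+0.03<-0.11,\\
g_k(x_{k+3})&\le-0.4\cdot0.11+0.03<0.
\end{align*}
Each later $x_j$ is a convex combination of $x_{k+3}$ and points $s_i$ with $i\ge k+3$. So
\eqref{eq:S3} completes the proof of \eqref{eq:low}.

Put $a_k=g_k/g_k(x_k)$ for $k\ge3$. This sequence is weak$^*$ null. It satisfies
$a_k(x_k)=a_k(x_{k-1})=1$, and $a_k(x_j)\le\frac1{19}$ for all other $j$. Also
$a_k(s_0)\le\frac1{19}$. Thus Lemma \ref{le:int} applies to $\{x_k\}_{k\ge3}$ and $\{a_k\}_{k\ge3}$,
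with $z=s_0$ and $\psi=g_0$. Let $f$ be the resulting function; then $f^*=f(s_0)=\frac12$.

Start FWA at $x_3$. At $x_k$, the derivative $f'(x_k)=a_k$ is a positive multiple of $g_k$, so $s_k$
is the unique solution of the linear subproblem. By \eqref{eq:flat}, $f'(x_{k+1})(s_k-x_k)=0$. Hence
$x_{k+1}$ minimizes $f$ on the segment $[x_k,s_k]$, and it is the only minimizer by Lemma
\ref{le:int}(iii). So the run is $\{x_k\}_{k\ge3}$. After renumbering, (i) and (ii) hold.

Finally, the weights of $s_0,s_1,s_2$ in $x_k$ tend to zero. By \eqref{eq:S3}, every weak cluster
point $y$ satisfies $g_0(y)\ge-c/20>-1\ge g_0(s_0)$. Lemma \ref{le:int}(i) gives $f(y)>f^*$.
\end{proof}

\subsection{Stepsizes by Open Loop Rule}

The next construction lets the iterates slide along a kink, as in Nesterov's example \cite{Ne}. The
kink is produced by a new coordinate at every step, in the manner of Nemirovski and Yudin \cite{NY}.
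It keeps moving to new directions, and this allows it to be smoothed.

\begin{theorem}\label{th:OL}
Suppose that $C$ is not limited. Then there is a nonempty closed convex set $D\subset C$ with the
following property. For every sequence $\{\gamma_k\}\subset(0,1]$ with $\sum_k\gamma_k=\infty$, there
are $f\in\Sm$ and $x_0\in D$ such that, for FWA on $D$ with these stepsizes, every linear subproblem
has a unique solution, $f(x_k)-\min_Df>\frac12$ for all $k$, and no weak cluster point of $\{x_k\}$
minimizes $f$ on $D$.
\end{theorem}

\begin{proof}
There are a weak$^*$ null sequence $\{\phi_n\}$ and points $w_n\in C$ with $\inf_n|\phi_n(w_n)|>0$.
After passing to a subsequence, translating $C$ and rescaling the $\phi_n$, we may assume that
$w_n\rightharpoonup0$ and $\phi_n(w_n)=1$. After passing to a further subsequence, the matrix
$E_{ln}=\phi_l(w_n)-\delta_{ln}$ satisfies $\sum_{l,n}|E_{ln}|\le\frac12$. The Neumann series gives
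$(I+E)^{-1}=I+E'$ with $\sum_{l,n}|E'_{ln}|\le1$. Replace $\phi_l$ by
$\phi_l+\sum_nE'_{ln}\phi_n$. The new sequence is still weak$^*$ null, and
$\phi_l(w_n)=\delta_{ln}$.

Relabel this biorthogonal system by the integers $n\ge0$ together with the pairs $(n,i)$, $n,i\ge0$.
Put
\[
v_{n,i}=\tfrac12(w_n+w_{n,i})\in C,\qquad \mu_n=2\phi_n,\qquad \kappa_{n,i}=2\phi_{n,i}.
\]
Then $\mu_n(v_{l,j})=\delta_{nl}$ and $\kappa_{n,i}(v_{l,j})=\delta_{nl}\delta_{ij}$. Let $D$ be the
closed convex hull of the points $v_{n,i}$, and let $P_n=2\mu_{n-1}+\mu_n$ for $n\ge1$.

Given $\{\gamma_k\}$, put $x_0=v_{1,0}$. Let $n(k)$ be the smallest $n\ge1$ that maximizes
$P_n(x_k)$, and define
\[
s_k=v_{n(k),k},\qquad x_{k+1}=x_k+\gamma_k(s_k-x_k),\qquad a_k=P_{n(k)}-2\kappa_{n(k),k}.
\]
We have $n(0)=2$ and $P_2(x_0)=2$. We show by induction that
\begin{equation}\label{eq:label}
n(k+1)\in\{n(k),n(k)+1\},\qquad P_{n(k+1)}(x_{k+1})\ge1 .
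\end{equation}
Write $n=n(k)$. Then $P_n(x_{k+1})=(1-\gamma_k)P_n(x_k)+\gamma_k\ge1$. For $l<n$ we have
$P_l(x_{k+1})=(1-\gamma_k)P_l(x_k)<P_n(x_{k+1})$. For $l>n+1$ we have $P_l(x_{k+1})=0$, since no
point $v_{l',i}$ with $l'>n$ has been used. This proves \eqref{eq:label}.

If $n(k)=n$ for all large $k$, then $\sum_k\gamma_k=\infty$ gives $P_n(x_k)\to1$ and
$P_{n+1}(x_k)\to2$, which contradicts the choice of $n(k)$. Hence $n(k)\to\infty$. It follows that
$\{a_k\}$ is weak$^*$ null, and that $P_l(x_j)\to0$ as $j\to\infty$ for each fixed $l$.

We check the hypotheses of Lemma \ref{le:int} with $z=v_{0,0}$ and $\psi=\mu_0$. The point $s_k$
does not occur in $x_k$, so $a_k(x_k)=P_{n(k)}(x_k)\ge1$. Also $a_k(z)=0$. This is (I1). For all $j$
and $k$,
\[
a_k(x_j)\le P_{n(k)}(x_j)\le P_{n(j)}(x_j)=a_j(x_j),
\]
which gives (I2).

Now let $j>k$. If $n(j)>n(k)$, the second inequality is strict, by the minimality of $n(j)$. If
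$n(j)=n(k)$, then $\gamma_i<1$ for $k\le i<j$, because a step with $\gamma_i=1$ gives $x_{i+1}=s_i$
and $n(i+1)=n(i)+1$. In this case
$\kappa_{n(k),k}(x_j)=\gamma_k\prod_{k<i<j}(1-\gamma_i)>0$, and the first inequality is strict.
Finally, $\liminf_j[a_j(x_j)-a_k(x_j)]\ge1$. So (I3) holds.

Let $f$ be given by Lemma \ref{le:int}; then $\min_Df=f(z)=\frac12$. The functional $f'(x_k)=a_k$
equals $-1$ at $s_k$ and is nonnegative at all the other points $v_{n,i}$. Hence $s_k$ is its unique
minimizer on $D$, and $\{x_k\}$ is the run of FWA. We have $f(x_k)>1$. Every weak cluster point $y$
has $\mu_0(y)=0\ne\mu_0(z)$, so $f(y)>\frac12$.
\end{proof}

\subsection{The Characterization}

\begin{theorem}\label{th:main}
For a nonempty weakly compact convex subset $C$ of a real Banach space, the following are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $C$ is limited.
\item[{\rm(b)}] For every $f\in\G$ and every nonempty closed convex $D\subset C$, every run of FWA on
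$D$, with the line minimization search or an open loop rule, satisfies $f(x_k)\to\min_Df$.
\item[{\rm(c)}] For every $f\in\Sm$, every run of FWA on $C$ with the line minimization search
satisfies $f(x_k)\to\min_Cf$.
\item[{\rm(d)}] There is an open loop rule such that, for every $f\in\Sm$ and every nonempty closed
convex $D\subset C$, every run of FWA on $D$ satisfies $f(x_k)\to\min_Df$.
\end{enumerate}
If the space is reflexive or separable, these conditions hold if and only if $C$ is norm compact.
\end{theorem}

\begin{proof}
Subsets of limited sets are limited, so Theorem \ref{th:pos} shows that (a) implies (b). Clearly (b)
implies (c) and (d). Each of (c) and (d) implies (a), by Theorems \ref{th:LS} and \ref{th:OL}. The
last assertion follows from the facts recalled in Section \ref{sec:pre}.
\end{proof}

\begin{cor}\label{co:DP}
Fix either the line minimization search or one open loop rule. All runs of FWA satisfy
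$f(x_k)\to f^*$, for all nonempty weakly compact convex $C\subset X$ and all continuously Fr\'echet
differentiable convex $f:X\to\R$, if and only if $X$ has the DP$^*$ property.
\end{cor}

\begin{proof}
By Krein's theorem, every weakly compact set lies in a weakly compact convex set. Now apply Theorem
\ref{th:main}.
\end{proof}

\begin{remark}
The ambient space matters. Let $C$ be the closed convex hull of the unit vectors of $c_0$. This set
is weakly compact and not norm compact. It is not limited in $c_0$, but it is limited in
$\ell^\infty$. So the objective that Theorem \ref{th:LS} produces on $c_0$ has no continuous,
G\^ateaux differentiable convex extension to $\ell^\infty$.
\end{remark}

\section{The Open Loop Rule on a Hilbert Ball}\label{sec:ball}

The subsets in Theorem \ref{th:main}(d) cannot be omitted. On a Hilbert ball, small steps force the
iterates into a norm compact set.

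\begin{theorem}\label{th:ball}
Let $C$ be the closed unit ball of a real Hilbert space $H$, and let $f:H\to\R$ be convex and
continuously Fr\'echet differentiable. Consider a run of FWA with an open loop rule. Then either
$\nabla f(x_k)=0$ for some $k$, so that $x_k$ is optimal, or $\{x_k\}$ is relatively norm compact and
$f(x_k)\to f^*$.
\end{theorem}

\begin{proof}
Assume that $g_k=\nabla f(x_k)\ne0$ for all $k$, so that $s_k=-g_k/\|g_k\|$. We first show that
\begin{equation}\label{eq:mono}
x_{k_n}\rightharpoonup y\quad\Longrightarrow\quad\limsup_n\langle s_{k_n},x_{k_n}-y\rangle\le0 .
\end{equation}
By convexity, $\langle s_k,x_k-y\rangle\le(f(y)-f(x_k))/\|g_k\|$. If $f(y)=f^*$, the right side is
nonpositive. Otherwise $\liminf_nf(x_{k_n})\ge f(y)>f^*$. Since $2\|g_k\|\ge f(x_k)-f^*$, the norms
$\|g_{k_n}\|$ are then bounded away from zero, and \eqref{eq:mono} follows.

Put $t_k=\sum_{i<k}\gamma_i$, and let $x(\cdot)$ be the piecewise affine curve with $x(t_k)=x_k$. It
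is $2$-Lipschitz, and $\dot x=s_k-x_k$ on $(t_k,t_{k+1})$. Suppose that $k_n\to\infty$ and
$x_{k_n}\rightharpoonup y$. Fix $T>0$, and for large $n$ put
\[
\xi_n(t)=x(t_{k_n}-T+t),\qquad 0\le t\le T.
\]
A diagonal argument over the rational $t$, together with the Lipschitz bound, gives a subsequence
along which $\xi_n(t)\rightharpoonup\xi(t)$ for every $t$. The curve $\xi:[0,T]\to C$ is
$2$-Lipschitz, hence differentiable almost everywhere, and $\xi(T)=y$.

Let $k=k(n,t)$ be the index with $t_{k_n}-T+t\in[t_k,t_{k+1})$. Then $k(n,t)\to\infty$, so
$\|\xi_n(t)-x_k\|\le2\gamma_k\to0$ and $x_{k(n,t)}\rightharpoonup\xi(t)$. For $\zeta_n=\xi_n-\xi$ and
almost every $t$,
\[
\frac12\frac{d}{dt}\|\zeta_n\|^2+\|\zeta_n\|^2
=\langle\zeta_n,s_k\rangle+\langle\zeta_n,\xi_n-x_k\rangle-\langle\zeta_n,\dot\xi+\xi\rangle
=:r_n(t).
\]
The functions $r_n$ are uniformly bounded. For almost every $t$, the first term has upper limit at
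most $0$ by \eqref{eq:mono}, and the other two terms tend to $0$. Since
\[
\|\zeta_n(T)\|^2=e^{-2T}\|\zeta_n(0)\|^2+2\int_0^Te^{-2(T-t)}r_n(t)\,dt,
\]
Fatou's lemma gives $\limsup_n\|x_{k_n}-y\|^2\le4e^{-2T}$ along the subsequence. As $T$ is arbitrary,
the original sequence satisfies $\liminf_n\|x_{k_n}-y\|=0$. Every subsequence of $\{x_k\}$ has a
weakly convergent subsequence, so $\{x_k\}$ is relatively norm compact.

The gradient is uniformly continuous on the closure of $\{x_k\}$, and $\|x_{k+1}-x_k\|\to0$. Hence
$\varepsilon_k=2\|g_{k+1}-g_k\|\to0$. By convexity and \eqref{eq:gap}, the errors
$\theta_k=f(x_k)-f^*$ satisfy
\[
\theta_{k+1}\le\theta_k+\gamma_k\langle g_{k+1},s_k-x_k\rangle
\le(1-\gamma_k)\theta_k+\gamma_k\varepsilon_k .
\]
Lemma \ref{le:rec} finishes the proof.
\end{proof}

\begin{remark}
If $H$ is infinite-dimensional, its unit ball is not limited. Take the objective and the starting
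point of Theorem \ref{th:LS}. The line minimization search keeps the error above $\frac12$ forever,
while the rule $\gamma_k=2/(k+2)$ solves the same problem from the same point.
\end{remark}

\section{The Generalized Frank-Wolfe Algorithm}\label{sec:gen}

Let $h:X\to(-\infty,\infty]$ be convex, lower semicontinuous and finite on $C$, and put
$\varphi=f+h$. The generalized algorithm \cite{BLM,Xu} takes
\[
s_k\in\arg\min_{s\in C}\{f'(x_k)(s)+h(s)\}
\]
in \eqref{eq:FW}, and it uses $\varphi$ in place of $f$ in \eqref{eq:LS}. Both subproblems are
solvable, by compactness and lower semicontinuity.

\begin{theorem}
If $C$ is limited, then for every $f\in\G$ and every such $h$, all runs of the generalized algorithm,
with the line minimization search or an open loop rule, satisfy $\varphi(x_k)\to\min_C\varphi$. For
the line minimization search, this property characterizes the limited sets among nonempty weakly
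compact convex sets.
\end{theorem}

\begin{proof}
Let $x^*$ minimize $\varphi$ on $C$ and put $\theta_k=\varphi(x_k)-\varphi(x^*)$. Comparing $s_k$
with $x^*$ and using the convexity of $f$, we get
\[
f'(x_k)(s_k-x_k)+h(s_k)-h(x_k)\le-\theta_k .
\]
Together with the convexity of $h$, this yields \eqref{eq:rec} with the same $\tau_k$. So
$\theta_k\to0$ as before. The converse is Theorem \ref{th:LS}, with $h=0$.
\end{proof}

\section{Conclusion}\label{sec:con}

For FWA on a weakly compact convex set $C$, we have determined when uniform continuity of the
derivative can be removed from the convergence theorems of \cite{Xu}.
\begin{itemize}
\item For the line minimization search, it can be removed exactly when $C$ is limited. Continuity and
G\^ateaux differentiability of the convex objective then suffice. Otherwise, even Lipschitz
continuity and $C^\infty$ smoothness do not.
\item For open loop rules, the same condition characterizes convergence on all closed convex subsets
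of $C$.
\item For either choice of stepsizes, it can be removed on all weakly compact convex subsets of $X$
exactly when $X$ has the DP$^*$ property.
\end{itemize}
We have not characterized the individual sets on which open loop rules always succeed for
continuously Fr\'echet differentiable convex objectives. With the convention of stopping at a zero of
the derivative, these include the limited sets and the Hilbert balls. We do not know whether they
include the unit ball of $\ell^p$ for $1<p<\infty$, $p\ne2$.

\end{document}
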